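\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\utheta}{\underline{\theta}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\uDelta}{\underline{\Delta}}
\newcommand{\hDelta}{\widehat{\Delta}}

\title{An elementary proof of the limit theorem for M-estimators under
rerandomization and stratified rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rerandomization redraws a treatment allocation until the baseline covariates are
acceptably balanced. Wang and Li (2024) showed that, under super-population
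sampling, an M-estimator keeps its influence function under this design, and that
its limit law is the sum of a normal and an independent truncated normal variable.
Their proof conditions on the sample and rebuilds the law of large numbers, the
central limit theorem, and the M-estimation argument for dependent assignments. In
this paper, we prove the same theorem, under the same assumptions, using limit
theorems for independent and identically distributed data alone. The idea is to
keep the rejected allocations. The ordinary central limit theorem applies jointly
to any fixed number of candidate allocations, and summing over the index of the
first accepted one gives a geometric series. This one step yields consistency,
asymptotic linearity, the limit law, and consistent variance estimation. The
argument extends to stratified rerandomization.
\end{abstract}

\section{Introduction}

Rerandomization \citep{MR12} is an experimental design in which candidate
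treatment allocations are drawn one after another, and the first one to pass a
covariate balance check is used. The check involves all individuals at once. The
observed data are therefore dependent even when the individuals are sampled
independently, and textbook asymptotic theory does not directly apply.

Most of the theory for this design treats the potential outcomes and covariates as
fixed. In that framework, \citet{LDR18} found the non-Gaussian limit of the
difference in means. Later work covers regression adjustment \citep{LD20},
stratification \citep{WWL23}, shrinking thresholds \citep{WL22}, quantile effects
\citep{HW26}, and interference \citep{YLL26}. Under super-population sampling,
\citet[Theorem 1]{WL24} obtained the influence function and the limit law of a
general M-estimator. \citet{Cyt24} reached the same limit independently, within a
broader theory of finely stratified designs, and \citet{CL26} extended it to
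survival curves.

The super-population setting has a difficulty of its own. The accepted allocation
is a random allocation conditioned on balance \emph{given the sample}. Conditioning
the joint law of sample and allocation on balance is a different operation,
because it favors samples that are easy to balance. Hence it is not enough to take
the joint normal limit of the estimator and the imbalance and condition it on
acceptance. \citet{WL24} deal with this by working given the sample. They use a
conditional Lindeberg--Feller theorem and conditional versions of the delta method
and Slutsky's theorem, and they prove a uniform law of large numbers under
rerandomization. They split the estimating function into an assignment part and a
sampling part, and recombine the two through conditional characteristic functions.
They then carry out the M-estimation argument for the dependent data.

In this paper, we give a proof that needs none of these steps. We attach to each
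individual the coin flips of the first $k$ candidates, whether accepted or not. The
enlarged records are independent and identically distributed (i.i.d.), so the
ordinary central limit theorem applies to them. It shows that the first $k-1$
balance statistics are asymptotically independent of one another and of the
statistics of the $k$-th candidate. Summing over $k$ with Fatou's lemma completes
the proof. The estimator is only ever analyzed under simple randomization.

Two old ideas lie behind this argument. The geometric series is the usual
justification of rejection sampling \citep{vN51}. Replacing a conditional limit
theorem by a joint limit for several independent randomizations of the same data
goes back to \citet{Hoe52}; see \citet{BK19} for the bootstrap and \citet{CF22} for
randomization tests, including tests in rerandomized experiments. Several
candidates also appear together in the theory of best-choice rerandomization
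\citep{WL25}. The final Gaussian calculation is due to \citet{LDR18}, and the
linearization of the imbalance is standard \citep[e.g.,][]{CL26}. The theorems and
variance estimators are those of \citet{WL24}. Our contribution is the route to
them, which we have not seen elsewhere.

Section~\ref{sec:setup} fixes notation and assumptions. Section~\ref{sec:main}
states the theorem and explains the argument, Section~\ref{sec:strat} treats
stratified rerandomization, and Section~\ref{sec:disc} discusses the scope of the
method. Appendix~\ref{app:var} defines the variance estimators, and
Appendix~\ref{app:proofs} contains the complete proofs.

\section{Notation, designs, and M-estimation}\label{sec:setup}

\subsection{Data and assumptions}

Individual $i=1,\dots,n$ has baseline covariates $X_i$ and, for each treatment
$a\in\{0,1\}$, a potential outcome $Y_i(a)$ and an indicator $R_i(a)$ that it would
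be recorded. Write
\[
W_i=(Y_i(1),Y_i(0),R_i(1),R_i(0),X_i),\qquad O_i(a)=(R_i(a)Y_i(a),R_i(a),a,X_i).
\]
Under the allocation $(A_1,\dots,A_n)$ we observe $O_i=O_i(A_i)$.

\begin{assumption}[Super-population sampling]\label{a:iid}
The vectors $W_1,W_2,\dots$ are i.i.d.\ copies of a vector $W$ with finite second
moments.
\end{assumption}

Balance is checked on a $q$-dimensional subvector $X^r$ of $X$. Its mean is $\mu$,
and $Var(X^r)$ is invertible, as the statement of the theorem requires. Fix
$\pi\in(0,1)$. For a function $h$ of one observation, let
\[
E^*[h]=\pi E[h\{O(1)\}]+(1-\pi)E[h\{O(0)\}],\qquad \Pn h=\frac1n\sum_{i=1}^n h(O_i).
\]
Integrability of such a function refers to $E^*$. We write $\|\cdot\|$ for the
Euclidean norm and the operator norms it induces.

\subsection{Simple randomization and rerandomization}

Under simple randomization, the $A_i$ are i.i.d.\ Bernoulli($\pi$) and independent
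of the $W_i$. For any allocation, let $N_1=\sum_iA_i$ and $N_0=n-N_1$, let
$\overline X^r$ be the sample mean of the $X_i^r$, and define
\begin{align*}
I&=\frac1{N_1}\sum_{i=1}^nA_iX_i^r-\frac1{N_0}\sum_{i=1}^n(1-A_i)X_i^r,\\
\widehat{Var}(I)&=\frac1{N_1N_0}\sum_{i=1}^n(X_i^r-\overline X^r)(X_i^r-\overline X^r)^\top,
\qquad Q_n=I^\top\{\widehat{Var}(I)\}^{-1}I .
\end{align*}

Let $A_i^{(k)}$, $i,k\ge1$, be i.i.d.\ Bernoulli($\pi$) and independent of the
$W_i$. We call $(A_1^{(k)},\dots,A_n^{(k)})$ the $k$-th \emph{candidate}. A
superscript $(k)$ on any statistic means that it is computed from the data
$O_i^{(k)}=O_i(A_i^{(k)})$ that this candidate would produce. Given a threshold
$t>0$, rerandomization uses the candidate with index
\[
K_n=\min\{k\ge1:Q_n^{(k)}<t\}.
\]
We set $Q_n=t$ when its formula is undefined, give other undefined statistics
arbitrary values, and use an arbitrary allocation if $K_n=\infty$. These
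conventions do not affect the results.

\subsection{M-estimation}

Let $\theta=(\Delta,\beta)\in\Theta\subset\mathbb R^{l+1}$, where the scalar
$\Delta$ is the treatment effect parameter. Let $\psi(o;\theta)\in\mathbb R^{l+1}$
be an estimating function, with derivative $\dot\psi$ in $\theta$, and put
$\Psi_n(\theta)=\Pn\psi(\cdot\,;\theta)$ and
$\Psi(\theta)=E^*[\psi(\cdot\,;\theta)]$. An M-estimator
$\htheta=(\hDelta,\widehat\beta)$ is any $\Theta$-valued measurable function of the
observed data that is a zero of $\Psi_n$ whenever a zero exists. The following is
Assumption 3 of \citet{WL24}.

\begin{assumption}[Regularity conditions]\label{a:reg}
(1) $\Theta$ is compact.
(2) $\psi(\cdot\,;\theta)$ is square integrable for each $\theta$.
(3) $\Psi$ has exactly one zero $\utheta=(\uDelta,\underline\beta)$, and it is
interior to $\Theta$.
(4) $\psi$ is twice continuously differentiable in $\theta$ and has an integrable
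envelope over $\Theta$.
(5) On some ball around $\utheta$, the first two derivatives of $\psi$ are bounded
in norm by an integrable function $v$.
(6) $\dot\psi(\cdot\,;\utheta)$ is square integrable, and
$B=E^*[\dot\psi(\cdot\,;\utheta)]$ is invertible.
\end{assumption}

Let $IF(o)$ be the first entry of $-B^{-1}\psi(o;\utheta)$, so that $E^*[IF]=0$.
Put $\delta=IF\{O(1)\}-IF\{O(0)\}$ and
\[
V=E^*[IF^2],\qquad C=Cov(X^r,\delta),\qquad V_I=\frac{Var(X^r)}{\pi(1-\pi)},\qquad
R^2=\frac{C^\top V_I^{-1}C}{V}.
\]
In the degenerate case $V=0$, we set $R^2=0$ and omit its estimator from all
statements.

\section{Asymptotics for M-estimators via the first accepted candidate}\label{sec:main}

\begin{theorem}[\citealp{WL24}, Theorem 1]\label{thm:main}
Let Assumptions~\ref{a:iid} and~\ref{a:reg} hold. Under both simple randomization
and rerandomization, $\hDelta\pto\uDelta$ and
\begin{equation}\label{eq:linear}
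\sqrt n(\hDelta-\uDelta)=\frac1{\sqrt n}\sum_{i=1}^nIF(O_i)+o_p(1).
\end{equation}
In particular, $V$ is the asymptotic variance under simple randomization. Under
rerandomization,
\begin{equation}\label{eq:limit}
\sqrt n(\hDelta-\uDelta)\dto\sqrt V\left(\sqrt{1-R^2}\,z+\sqrt{R^2}\,r_{q,t}\right).
\end{equation}
Here $z\sim N(0,1)$ is independent of $r_{q,t}$, whose law is that of the first
coordinate of $D\sim N(0,\mathbf I_q)$ given $\|D\|^2<t$. Under both designs, the
estimators $\widehat V$ and $\widehat R^2$ of Appendix~\ref{app:var} are consistent
for $V$ and $R^2$.
\end{theorem}

The proof has one main step. Let $T_n$ be the vector consisting of
$\sqrt n(\hDelta-\uDelta)$, the remainder in \eqref{eq:linear}, $\widehat V$, and
$\widehat R^2$. Let $(Q,T)$ be the limit of $(Q_n,T_n)$ under simple randomization,
and let $p=P(Q<t)$. To first order, the imbalance of candidate $j$ is proportional
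to $\sum_i(A_i^{(j)}-\pi)(X_i^r-\mu)$. The centered coin flips make this sum
uncorrelated with everything computed from the other candidates. In the limit,
therefore, the event that candidate $k$ is the first accepted one and
$T_n^{(k)}\in G$ has probability $(1-p)^{k-1}P(Q<t,\,T\in G)$. These probabilities
add up to $P(T\in G\mid Q<t)$. The assertions under rerandomization are then read
off from the coordinates of $T$.

\begin{remark}
The lack of correlation between candidates is essential. Suppose that
$X^r\sim N(0,1)$ and that a candidate is instead accepted when
$|n^{-1/2}\sum_iA_iX_i^r|<t$. For two candidates, these sums have correlation
$\pi$. The statistic $n^{-1/2}\sum_iX_i^r$ is $N(0,1)$ whichever candidate is used,
yet conditioning its joint limit on acceptance gives a variance below one.
\end{remark}

\begin{remark}
Other balance criteria need no new argument. Suppose that
$Q_n=g(\sqrt nI)+o_p(1)$ under simple randomization, where $g$ is continuous and
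$Q=g(V_I^{1/2}D)$ satisfies $P(Q=t)=0<P(Q<t)$. The same proof gives
Theorem~\ref{thm:main} with the limit $\sqrt{V(1-R^2)}\,z+C^\top V_I^{-1/2}D'$,
where $D'$ is independent of $z$ and has the law of $D$ given $Q<t$. Taking $g$ to
be a quadratic form, or a maximum of several, recovers the results for weighting
matrices and tiers in \citet[Remarks 1 and 2]{WL24}.
\end{remark}

\begin{remark}
The passage to rerandomization does not use the estimating equation. If any
estimator satisfies \eqref{eq:linear} under simple randomization, with $E^*[IF]=0$
and $E^*[IF^2]<\infty$, then the same proof gives \eqref{eq:linear} and
\eqref{eq:limit} under rerandomization. This includes cross-fitted estimators
\citep{CCD18} with independently drawn folds, whenever their expansion holds for
i.i.d.\ data.
\end{remark}

\section{Extension to stratified rerandomization}\label{sec:strat}

\subsection{The stratified design}

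Let $S$ be a baseline covariate with finitely many values $s$, each having
probability $p_s>0$. Fix a block size $b$ such that $\pi b$ is an integer. Within
each stratum, group the individuals into consecutive blocks of size $b$. A
stratified candidate gives each block an independent, uniformly random arrangement
of $\pi b$ ones and $(1-\pi)b$ zeros. The last arrangement in a stratum is
truncated if necessary. Stratified rerandomization draws such candidates
independently and uses the first with $Q_n<t$. In $\widehat{Var}(I)$, each $X_i^r$
is now centered at the sample mean $\overline X^r_{S_i}$ of its own stratum.

\subsection{Asymptotic theory under the stratified design}

Suppose that $E[Var(X^r\mid S)]$ is invertible. With the same convention for zero
variance as before, define
\begin{align*}
\widetilde V&=V-\pi(1-\pi)E\big[E[\delta\mid S]^2\big], &
\widetilde C&=E[Cov(X^r,\delta\mid S)],\\
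\widetilde V_I&=\frac{E[Var(X^r\mid S)]}{\pi(1-\pi)}, &
\widetilde R^2&=\frac{\widetilde C^\top\widetilde V_I^{-1}\widetilde C}{\widetilde V}.
\end{align*}

\begin{theorem}[\citealp{WL24}, Theorem 3]\label{thm:strat}
Let Assumptions~\ref{a:iid} and~\ref{a:reg} hold. Under stratified
rerandomization, $\hDelta\pto\uDelta$, the expansion \eqref{eq:linear} holds, and
\eqref{eq:limit} holds with $(\widetilde V,\widetilde R^2)$ in place of $(V,R^2)$.
The estimators $\widehat V_{\rm st}$ and $\widehat R^2_{\rm st}$ of
Appendix~\ref{app:var} are consistent for $\widetilde V$ and $\widetilde R^2$.
\end{theorem}

All candidates share the same blocks, so blocks take the place of individuals as
the independent units. The rest of the argument is unchanged.

\section{Discussion}\label{sec:disc}

The dependence created by rerandomization enters only through the index $K_n$.
Summing over this index reduces the theory to that of the design that generates the
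candidates. No limit theorem for dependent data is needed for
Theorem~\ref{thm:main}, and neither is the acceptance probability given the sample.

The method requires a positive limiting acceptance probability, as holds for fixed
$q$ and $t$. It does not cover the shrinking thresholds or growing dimensions of
\citet{WL22}, and it gives no rate of convergence. Like the theorems it proves, it
concerns the unconditional law of the estimator.

\appendix

\section{Variance estimators}\label{app:var}

Let $\omega_i=(A_i-\pi)/\{\pi(1-\pi)\}$, and let $\widehat{IF}_i$ be the first
entry of $-\dot\Psi_n(\htheta)^{-1}\psi(O_i;\htheta)$. For Theorem~\ref{thm:main},
define
\[
\widehat V=\frac1n\sum_{i=1}^n\widehat{IF}_i^2,\qquad
\widehat C=\frac1n\sum_{i=1}^n\omega_i\widehat{IF}_i(X_i^r-\overline X^r),\qquad
\widehat R^2=\frac{\widehat C^\top\{n\widehat{Var}(I)\}^{-1}\widehat C}{\widehat V}.
\]
For Theorem~\ref{thm:strat}, let $\widehat p_s$ be the sample fraction in stratum
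$s$, and let $\widehat d_s$ be the average of $\omega_i\widehat{IF}_i$ over that
stratum. Put
$\widehat V_{\rm st}=\widehat V-\pi(1-\pi)\sum_s\widehat p_s\widehat d_s^{\,2}$.
Define $\widehat C_{\rm st}$ and $\widehat R^2_{\rm st}$ by the formulas above, with
$\overline X^r_{S_i}$ in place of $\overline X^r$ and $\widehat V_{\rm st}$ in
place of $\widehat V$.

\section{Proofs}\label{app:proofs}

The only limit theorems we take as given are the law of large numbers and the
multivariate central limit theorem for i.i.d.\ vectors. We combine them with the
basic rules of weak convergence \citep[Chapter 2]{vdV98}: Slutsky's lemma, the
continuous mapping theorem, and the portmanteau lemma. The last says that
$T_n\dto T$ if and only if $\liminf_nP(T_n\in G)\ge P(T\in G)$ for every open set
$G$.

\subsection{Results under rerandomization}

\subsubsection{Lemmas}

\begin{lemma}[First accepted candidate]\label{lem:first}
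For each $n$, let $(Q_n^{(k)},T_n^{(k)})$, $k\ge1$, be random elements of
$\mathbb R\times\mathbb R^d$, and let $K_n=\min\{k:Q_n^{(k)}<t\}$. Let $(Q,T)$
satisfy $P(Q=t)=0$ and $p=P(Q<t)>0$. Suppose that, for each fixed $k$,
\begin{equation}\label{eq:joint}
(Q_n^{(1)},\dots,Q_n^{(k-1)},Q_n^{(k)},T_n^{(k)})\dto(Q^{(1)},\dots,Q^{(k-1)},Q,T),
\end{equation}
where the $Q^{(j)}$ are copies of $Q$, independent of one another and of $(Q,T)$.
Then $P(K_n<\infty)\to1$, and $T_n^{(K_n)}$ converges in distribution to the law of
$T$ given $Q<t$, however it is defined on $\{K_n=\infty\}$.
\end{lemma}

\begin{proof}
Let $G\subset\mathbb R^d$ be open. Fatou's lemma for the sum, followed by the
portmanteau lemma for each term, gives
\begin{align*}
&\liminf_{n}P\big(K_n<\infty,\ T_n^{(K_n)}\in G\big)\\
&\qquad\ge\sum_{k=1}^\infty\liminf_n
P\big(Q_n^{(1)}>t,\dots,Q_n^{(k-1)}>t,\ Q_n^{(k)}<t,\ T_n^{(k)}\in G\big)\\
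&\qquad\ge\sum_{k=1}^\infty(1-p)^{k-1}P(Q<t,\ T\in G)=P(T\in G\mid Q<t).
\end{align*}
Taking $G=\mathbb R^d$ proves the first claim, and the portmanteau lemma proves the
second.
\end{proof}

The second lemma is classical M-estimation theory (\citealp{Wal49};
\citealp[Chapter 5]{vdV98}) and does not involve rerandomization. We include a
proof to keep the paper self-contained.

\begin{lemma}[Classical M-estimation]\label{lem:M}
Let Assumption~\ref{a:reg} hold. Suppose, as is true under simple randomization,
that
\begin{equation}\label{eq:H}
\Pn h\pto E^*[h]\ \text{ for every integrable }h,\qquad\sqrt n\,\Psi_n(\utheta)=O_p(1).
\end{equation}
Then $\htheta\pto\utheta$, the expansion \eqref{eq:linear} holds,
$\widehat V\pto V$, and $n^{-1}\sum_i\widehat{IF}_i\,h(O_i)\pto E^*[IF\cdot h]$ for
every square integrable $h$.
\end{lemma}

\begin{proof}
Statements about random events are meant with probability tending to one.

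\emph{Consistency.} Fix $\theta'\ne\utheta$ and put $u=\Psi(\theta')\ne0$. By
condition (4) and dominated convergence,
$E^*[\inf_{\theta\in U}u^\top\psi(\cdot\,;\theta)]>0$ for a small enough
neighborhood $U$ of $\theta'$ in $\Theta$. By \eqref{eq:H}, $\Psi_n$ has no zero in
$U$. For any $\varepsilon>0$, finitely many such neighborhoods cover
$\{\theta\in\Theta:\|\theta-\utheta\|\ge\varepsilon\}$, so this set contains no
zero. On the ball of condition (5),
\begin{equation}\label{eq:deriv}
\|\dot\Psi_n(\theta)-B\|\le\|\dot\Psi_n(\utheta)-B\|+\|\theta-\utheta\|\,\Pn v,
\end{equation}
where the first term is $o_p(1)$ and $\Pn v\pto E^*[v]$. Also
$\Psi_n(\utheta)\pto0$. Hence $\theta\mapsto\theta-B^{-1}\Psi_n(\theta)$ is a
$\frac12$-contraction of a small fixed closed ball around $\utheta$ into itself,
and its fixed point is a zero of $\Psi_n$. Thus $\Psi_n(\htheta)=0$ and
$\htheta\pto\utheta$.

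\emph{Linearity.} We have $-\Psi_n(\utheta)=B_n(\htheta-\utheta)$ with
$B_n=\int_0^1\dot\Psi_n\{\utheta+x(\htheta-\utheta)\}\,dx$. By \eqref{eq:deriv},
$B_n\pto B$. Therefore
$\sqrt n(\htheta-\utheta)=-B^{-1}\sqrt n\,\Psi_n(\utheta)+o_p(1)$, and the first
coordinate of this equation is \eqref{eq:linear}.

\emph{Plug-in averages.} For every $M>0$,
$n^{-2}\sum_iv(O_i)^2\le M^2/n+(\Pn[v1\{v>M\}])^2$. Letting $n\to\infty$ and then
$M\to\infty$ shows that the left side is $o_p(1)$. By condition (5),
\[
\Pn\|\psi(\cdot\,;\htheta)-\psi(\cdot\,;\utheta)\|^2
\le n\|\htheta-\utheta\|^2\cdot n^{-2}\sum_iv(O_i)^2=o_p(1).
\]
Since $\dot\Psi_n(\htheta)\pto B$ and $\Pn\|\psi(\cdot\,;\utheta)\|^2=O_p(1)$, it
follows that $n^{-1}\sum_i\{\widehat{IF}_i-IF(O_i)\}^2\pto0$. The Cauchy--Schwarz
inequality and \eqref{eq:H} give the last two claims.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

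\begin{proof}
\emph{Step 1: one candidate.} Under simple randomization,
\begin{equation}\label{eq:omega}
E[\omega_i]=0,\qquad E[\omega_i^2]=\frac1{\pi(1-\pi)},\qquad
E[\omega_i\,IF(O_i)\mid W_i]=\delta_i .
\end{equation}
Lemma~\ref{lem:M} gives consistency, \eqref{eq:linear}, and $\widehat V\pto V$.
With $h=\omega X^r$ and $h=\omega$, it also gives
$\widehat C\pto E[\delta X^r]-\mu E[\delta]=C$. The law of large numbers gives
$n\widehat{Var}(I)\pto V_I$, so $\widehat R^2\pto R^2$. This proves the theorem
under simple randomization. With $Z_n=n^{-1/2}\sum_iIF(O_i)$, we record these facts
as
\begin{equation}\label{eq:T}
T_n:=\big(\sqrt n(\hDelta-\uDelta),\ \sqrt n(\hDelta-\uDelta)-Z_n,\ \widehat V,\ \widehat R^2\big)
=(Z_n,0,V,R^2)+o_p(1).
\end{equation}
Next, the identity $I=\frac n{N_1N_0}\sum_i(A_i-\pi)(X_i^r-\overline X^r)$ can be
written as
\begin{equation}\label{eq:I}
\sqrt nI=\frac{n^2\pi(1-\pi)}{N_1N_0}
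\left\{\frac1{\sqrt n}\sum_{i=1}^n\omega_i(X_i^r-\mu)
-(\overline X^r-\mu)\frac1{\sqrt n}\sum_{i=1}^n\omega_i\right\}.
\end{equation}
The leading factor tends to one in probability, both normalized sums are $O_p(1)$,
and $\overline X^r\pto\mu$. Hence
\begin{equation}\label{eq:Q}
Q_n=\|D_n\|^2+o_p(1),\quad\text{where }D_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i
\text{ and }\xi_i=\omega_iV_I^{-1/2}(X_i^r-\mu).
\end{equation}

\emph{Step 2: $k$ candidates.} Fix $k$. The vectors
\begin{equation}\label{eq:vec}
\big(\xi_i^{(1)},\dots,\xi_i^{(k)},IF(O_i^{(k)})\big),\qquad i=1,2,\dots,
\end{equation}
are i.i.d., centered, and square integrable. By \eqref{eq:omega}, each
$\xi_i^{(j)}$ has covariance $\mathbf I_q$, and the covariance of $\xi_i^{(k)}$
with $IF(O_i^{(k)})$ is $c=V_I^{-1/2}C$. For $j<k$, the factor $\omega_i^{(j)}$ has
mean zero and is independent of $W_i$ and the other candidates. So $\xi_i^{(j)}$ is
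uncorrelated with all other entries of \eqref{eq:vec}. The central limit theorem
gives
\[
(D_n^{(1)},\dots,D_n^{(k-1)},D_n^{(k)},Z_n^{(k)})\dto(D^{(1)},\dots,D^{(k-1)},D,Z),
\]
where $(D,Z)$ is centered normal with $Var(D)=\mathbf I_q$, $Var(Z)=V$, and
$Cov(D,Z)=c$. The $D^{(j)}$ are copies of $D$, independent of one another and of
$(D,Z)$. Each candidate on its own is a simple randomization, so \eqref{eq:T} and
\eqref{eq:Q} hold for each of them. By the continuous mapping theorem and Slutsky's
lemma, \eqref{eq:joint} holds with $Q=\|D\|^2\sim\chi^2_q$ and $T=(Z,0,V,R^2)$.

\emph{Step 3: the accepted candidate.} By Lemma~\ref{lem:first}, $T_n^{(K_n)}$
converges in distribution to the law of $(Z,0,V,R^2)$ given $\|D\|^2<t$. The last
three coordinates have constant limits, so they converge in probability. This
proves \eqref{eq:linear} and the consistency of $\widehat V$ and $\widehat R^2$
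under rerandomization. Convergence of the first coordinate implies
$\hDelta\pto\uDelta$.

To identify the limit of the first coordinate, write $Z=(Z-c^\top D)+c^\top D$ and
note that $\|c\|^2=VR^2$. The first term is $N(0,V(1-R^2))$ and independent of $D$,
and it remains so given $\|D\|^2<t$. The law of $D$ given $\|D\|^2<t$ is rotation
invariant, so the second term then has the law of $\|c\|\,r_{q,t}$. This is
\eqref{eq:limit}.
\end{proof}

\subsection{Results under stratified rerandomization}

\subsubsection{A lemma on blocks}

\begin{lemma}\label{lem:block}
Consider $k$ stratified candidates. For $\mathbb R^d$-valued functions
$g_0,\dots,g_k$ of $W$, let $\zeta_i=g_0(W_i)+\sum_{j=1}^k\omega_i^{(j)}g_j(W_i)$.
If the functions are integrable, then $n^{-1}\sum_i\zeta_i\pto E[g_0]$. If they are
square integrable and $E[g_0]=0$, then
\[
\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\dto
N\Big(0,\ Var(g_0)+\frac1{\pi(1-\pi)}\sum_{j=1}^kE[Var(g_j\mid S)]\Big).
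\]
\end{lemma}

\begin{proof}
Define $\zeta_i^\circ$ like $\zeta_i$, with $g_j-E[g_j\mid S]$ in place of $g_j$
for $j=0,\dots,k$. The $\omega_i^{(j)}$ sum to zero over each complete block, and
each stratum has at most one incomplete block. Hence
\begin{equation}\label{eq:split}
\sum_{i=1}^n\zeta_i=\sum_{i=1}^nE[g_0(W_i)\mid S_i]+\sum_{i=1}^n\zeta_i^\circ+O(1).
\end{equation}
Condition on the sequence $S_1,S_2,\dots$. Almost surely, stratum $s$ has
$np_s/b+o(n)$ complete blocks. The sums of $\zeta_i^\circ$ over complete blocks are
independent and centered, and they are identically distributed within each stratum.
Incomplete blocks contribute $O_p(1)$. The first claim follows by applying the law
of large numbers to the blocks of each stratum and to the first sum on the right of
\eqref{eq:split}.

For the second claim, keep the same conditioning. The centered functions of
different individuals are independent of one another and of the assignments, so the
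$\zeta_i^\circ$ are uncorrelated. Moreover,
$1,\omega_i^{(1)},\dots,\omega_i^{(k)}$ are orthogonal. A block sum in stratum $s$
therefore has covariance $b\Gamma_s$, where
\[
\Gamma_s=Var(g_0\mid S=s)+\frac1{\pi(1-\pi)}\sum_{j=1}^kVar(g_j\mid S=s).
\]
By the i.i.d.\ central limit theorem in each stratum, the characteristic function
of $n^{-1/2}\sum_i\zeta_i^\circ$ given the strata converges almost surely to that
of $N(0,\sum_sp_s\Gamma_s)$. The first sum on the right of \eqref{eq:split} depends
only on the strata, and after division by $\sqrt n$ it converges in distribution to
$N(0,Var(E[g_0\mid S]))$. By dominated convergence, the two characteristic
functions multiply in the limit. Adding the covariances proves the claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:strat}}

\begin{proof}
For any function $h$,
\[
h(O_i)=\big[\pi h\{O_i(1)\}+(1-\pi)h\{O_i(0)\}\big]
+\omega_i\,\pi(1-\pi)\big[h\{O_i(1)\}-h\{O_i(0)\}\big].
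\]
Thus Lemma~\ref{lem:block} with $k=1$ gives \eqref{eq:H} for one stratified
candidate. In particular, $n\widehat{Var}(I)\pto\widetilde V_I$.
Lemma~\ref{lem:M} gives \eqref{eq:linear} and $\widehat V\pto V$. With
$h=\omega1\{S=s\}$ and $h=\omega X^r$, it also gives
$\widehat d_s\pto E[\delta\mid S=s]$ and $\widehat C_{\rm st}\pto\widetilde C$.
Hence \eqref{eq:T} holds for $(\widehat V_{\rm st},\widehat R^2_{\rm st})$, with
limits $(\widetilde V,\widetilde R^2)$. The normalized sums in \eqref{eq:I} are
$O_p(1)$ by Lemma~\ref{lem:block}, so \eqref{eq:Q} holds with $\widetilde V_I$ in
place of $V_I$.

Now apply Lemma~\ref{lem:block} to the vector \eqref{eq:vec}, again with
$\widetilde V_I$ in place of $V_I$. The function $g_0$ has
$m=\pi IF\{O(1)\}+(1-\pi)IF\{O(0)\}$ in the last position. For $1\le j\le k$, $g_j$
has $\widetilde V_I^{-1/2}(X^r-\mu)$ in position $j$, and $g_k$ also has
$\pi(1-\pi)\delta$ in the last position. All other entries are zero. We obtain the
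joint limit of Step 2 with $c=\widetilde V_I^{-1/2}\widetilde C$ and
\[
Var(Z)=E[m^2]+\pi(1-\pi)E[Var(\delta\mid S)]=\widetilde V,
\]
because $E[m]=0$ and $V=E[m^2]+\pi(1-\pi)E[\delta^2]$. Since
$\|c\|^2=\widetilde V\widetilde R^2$, Step 3 applies without change.
\end{proof}

\end{document}
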